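# EQUIANGULAR KIRKMAN PAIRS AND THE LIMITS OF LIFTING RULES

Claude

*Autonomous unpublished manuscript*

## Introduction

A *Kirkman pair of class* $(d+1,n+1)$ consists of a simple $(d+1)$-polytope $P$ with $n+1$ facets and a facet $F$, the *base*, that meets each of the other $n$. Those are the *lateral* facets, and $P$ is a *Kirkman polytope*. The pair is *equiangular* if all lateral facets make the same dihedral angle with $F$. We write $v(\cdot)$ for the number of vertices and put $v(P\sim F)=v(P)-v(F)$. Standard facts about polytopes are taken from Grünbaum [7].

By the theorems of Barnette [2] and McMullen [12], a simple $d$-polytope with $n$ facets has at least $(n-d)(d-1)+2$ vertices and at most

$$\gamma(d,n)=\binom{n-\lfloor (d+1)/2\rfloor}{n-d}+\binom{n-\lfloor (d+2)/2\rfloor}{n-d}.$$

Klee [9, Corollary 2] showed that over Kirkman pairs of class $(d+1,n+1)$ the largest values of $v(F)$, $v(P)$ and $v(P\sim F)$ are $\gamma(d,n)$, $\gamma(d+1,n+1)$ and $\gamma(d+1,n)+d-n$. He also showed that the largest value of $v(P\sim F)/v(F)$ is

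$$\rho(d,n)=\frac{\gamma(d+1,n)+d-n}{(n-d)(d-1)+2}.$$

His motive was an algorithm of Mattheiss [10], which lists the vertices of $F=\{x\in R^d: a_i\cdot x\le b_i,\ 1\le i\le n\}$ by pivoting through the vertices of $P\sim F$. Here $P$ is defined by

$$a_i\cdot x+\phi(a_i)\,y\le b_i\quad(1\le i\le n),\qquad y\ge 0, \tag{1}$$

and $\phi$ is the Euclidean norm. Up to congruence and a rescaling of $y$, the Kirkman pairs of this form are the equiangular ones. More generally, let a *rule* be any positive function $\phi$ on the nonzero vectors of $R^d$, not necessarily convex, homogeneous or even measurable. A Kirkman pair given by (1), with its base in $y=0$, is a *$\phi$-pair*. Let $\rho_\phi(d,n)$ be the largest value of $v(P\sim F)/v(F)$ over $\phi$-pairs of class $(d+1,n+1)$.

Mattheiss conjectured that $v(P\sim F)<v(F)$ for the Euclidean rule. Section 4 of [9] raises three questions about how much can be gained by restricting the pair. Does some rule guarantee $v(P\sim F)<v(F)$? What do the four maxima become for equiangular pairs? Are there, as Klee expected, Kirkman polytopes of each dimension at least 4 that have no equiangular realization?

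Klee's bounds for unrestricted pairs were extended by Billera and Lee [4] and by Barnette, Kleinschmidt and Lee [3]. Mattheiss and Schmidt [11] studied the expected performance of the algorithm computationally. The closest earlier worst-case result known to me is that of Held [8] (see also [1]): the medial axis of a convex 3-polytope can have quadratic complexity. That result concerns the Euclidean rule with $d=3$, and it already contradicts Mattheiss's conjecture.

The three questions are answered below. Theorems 1, 2 and 3 are proved in sections 1, 2 and 3, and section 4 returns to the algorithm. Throughout, $h=\lfloor d/2\rfloor$, $k=\lceil d/2\rceil$, $C_h=\binom{2h}{h}/(h+1)$, and

$$\lambda_d=\frac{k!\,C_h}{(d-1)^k},\qquad \mu_d=\frac{k!\binom{d+1}{k}}{(d+1)^k}.$$

The constants implied by $O(\cdot)$ depend on $d$ alone.

**THEOREM 1.** *Suppose $d\ge3$.*

(a) *For every rule $\phi$ and every $n>d^2$ there is a $\phi$-pair of class $(d+1,n+1)$ with*

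$$v(F)\le (d-1)n+O(1)\quad\text{and}\quad v(P\sim F)\ge\bigl(\lambda_d-O(1/n)\bigr)\gamma(d+1,n).$$

*In particular, $\rho_\phi(d,n)\ge(\lambda_d-O(1/n))\,\rho(d,n)$.*

(b) *The rule $\phi_0(a_1,\dots,a_d)=\max(a_1,\dots,a_d,-a_1-\dots-a_d)$ satisfies $\rho_{\phi_0}(d,n)\le(\mu_d+O(1/n))\,\rho(d,n)$.*

*Moreover, $\mu_d/d<\lambda_d$, and $\mu_d$ is of order $(2/e)^{d/2}$.*

Thus for fixed $d$ a rule can improve Klee's bound by only a constant factor, and the best such constant is determined to within a factor of $d$. The base in (a) has only boundedly many more vertices than Barnette's minimum.

**THEOREM 2.** *Suppose $d\ge2$ and $n\ge d+2$. There is an equiangular pair of class $(d+1,n+1)$ with*

$$v(F)=(n-d)(d-1)+2\quad\text{and}\quad v(P\sim F)=\gamma(d+1,n)+d-n,$$

*and there is one with $v(F)=\gamma(d,n)$ and $v(P)=\gamma(d+1,n+1)$. Hence all four of Klee's maxima are attained by equiangular pairs.*

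**THEOREM 3.** *Suppose $d\ge3$. There is a Kirkman pair of class $(d+1,d+6)$ that is not combinatorially equivalent to an equiangular pair. There is also a Kirkman $(d+1)$-polytope that has no equiangular realization for any choice of base.*

**COROLLARY 1.** *For fixed $d\ge 3$ and every rule $\phi$, the quantity $\rho_\phi(d,n)$ is of order $n^{\lceil d/2\rceil-1}$. In particular, no rule guarantees $v(P\sim F)<v(F)$.*

**COROLLARY 2.** *Suppose $d\ge2$ and $n\ge d+2$. Let $F$ range over the simple $d$-polytopes with $n$ facets such that no ball contained in $F$ touches more than $d+1$ facets. The greatest number of balls in $F$ that touch $d+1$ facets (the interior vertices of the medial axis) is exactly $\gamma(d+1,n)+d-n$. For $d=3$ this is $\binom{n-2}{2}$.*

## 1. Arbitrary rules

Let $\sigma=1$ for odd $d$ and $\sigma=2$ for even $d$. For a simple $(d+1)$-polytope $P$ with $n+1$ facets, let $N(P)$ be the number of sets of $k$ facets that have a common point. The $h$-vector of the dual polytope has sum $v(P)$. Its $i$th entry is $O(n^i)$, its $k$th entry is $N(P)+O(n^{k-1})$, and it is symmetric by the Dehn–Sommerville equations. Therefore

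$$v(P)=\sigma N(P)+O(n^{k-1}),\qquad \gamma(d+1,n)=\sigma n^k/k!+O(n^{k-1}). \tag{2}$$

To prove (a) we must make many sets of $k$ facets meet while keeping the base small. We shall start with a simplex and split its facets into pieces. Lemmas 1 and 2 describe splittings that every rule permits, and Lemma 3 says where to make them.

For $p$ in a set $S$, let $\operatorname{Tan}(S,p)$ be the closed cone of all limits of sequences $(p_\nu-p)/s_\nu$ with $p_\nu\in S$ and $0<s_\nu\to0$. The first lemma is a variant of the classical theorem on contingents of arbitrary sets (see Saks [13, Chapter IX]), and its proof follows the classical method. The theorems of real analysis that it uses are in [5].

**LEMMA 1.** *Let $W$ be a Euclidean space of dimension $r\ge1$, and let $S$ be a set of nonzero vectors that meets every ray from the origin. Then there are $p\in S$ and a linear hyperplane $W'$ of $W$ such that $p\notin W'$ and $W'\subset\operatorname{Tan}(S,p)$.*

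*Proof.* The assertion is clear if $r=1$, or if $\operatorname{Tan}(S,p)=W$ for some $p\in S$. Otherwise, for each $p\in S$ there are a unit vector $u$, taken from a fixed countable dense set, and an integer $m>1$ such that

$$(q-p)\cdot u\le(1-1/m)|q-p|\quad\text{for all } q\in S \text{ with } |q-p|<1/m.$$

Divide $S$ into countably many pieces, each having a single pair $(u,m)$ and diameter less than $1/m$. Two points of one piece satisfy $|(q-p)\cdot u|\le(1-1/m)|q-p|$, so the piece is a Lipschitz graph over a subset of $u^\perp$. By Lipschitz extension it has the form $g(E)$, where $E\subset R^{r-1}$ and $g:R^{r-1}\to W$ is Lipschitz.

Fix a nonzero linear functional $\ell$, and put $\pi(q)=q/\ell(q)$ when $\ell(q)>0$. The image of $S$ under $\pi$ is the whole hyperplane $\ell=1$. Hence for some piece the set $\pi g(E\cap U)$ is not null in that hyperplane, where $U=\{\ell g>0\}$.

The map $\pi g$ is locally Lipschitz on $U$, so it takes null sets to null sets. By the area formula, it also takes the set where its derivative is singular to a null set. Rademacher's theorem and Lebesgue's density theorem now give a point $\xi\in E\cap U$ at which $g$ is differentiable, $\pi g$ has nonsingular derivative, and the closure of $E$ has density one.

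Put $p=g(\xi)$, and let $W'$ be the range of $Dg(\xi)$. For each vector $w$ the distance from $\xi+sw$ to $E$ is $o(s)$, whence $W'\subset\operatorname{Tan}(S,p)$. Since $D\pi(p)$ annihilates $p$ and $D(\pi g)(\xi)$ is nonsingular, $W'$ is a hyperplane that misses $p$. ∎

Now fix a rule $\phi$ and let $S=\{a/\phi(a):a\ne0\}$. Call an affine function of $(x,y)$ *admissible* if it has the form $b-p\cdot x-y$ with $p\in S$. Up to positive factors, these are the slack functions of the lateral inequalities in (1).

Starting from $W_0=R^d$, apply Lemma 1 to $S\cap W_{j-1}$ to obtain a point $p_j$ and a hyperplane $W_j$ of $W_{j-1}$, for $1\le j\le d$. Then $p_{j+1},\dots,p_d$ is a basis of $W_j$. We use the coordinates $x_j=p_j\cdot x$. Since $S$ contains $-\kappa(p_1+\dots+p_d)$ for some $\kappa>0$, the functions

$$Z_0=2+\kappa(x_1+\dots+x_d)-y,\qquad Z_j=1-x_j-y\quad(1\le j\le d)$$

are admissible. The inequalities $Z_j\ge0$ and $y\ge0$ define a $(d+1)$-simplex $P_0$. Let $F_0$ be its facet in $y=0$. The inclusion $W_j\subset\operatorname{Tan}(S,p_j)$ gives the following, which is all that we need to know about $\phi$.

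> If $1\le j<d$ and $g$ is an affine function of $x_{j+1},\dots,x_d$, then $Z_j+sg'$ is admissible for some arbitrarily small $s>0$ and some affine function $g'$ of $x$ whose coefficients are arbitrarily close to those of $g$. $\qquad(3)$

Suppose that for each $j$ we are given a *list* $g_{j,1},\dots,g_{j,l_j}$ of nonconstant affine functions of $x_{j+1},\dots,x_d$, the lists for $j=0$ and $j=d$ being empty. They divide the lateral facets of $P_0$ into the *cells*

$$\Gamma(j,i)=\{\xi\in P_0:\ Z_j=0,\ \ g_{j,m}\ge0\text{ for }m<i,\ \ g_{j,i}\le0\}\qquad(1\le i\le l_j+1),$$

where the last condition is omitted for $i=l_j+1$. The lists are in *general position* if any subfamily of the functions $y$, $Z_j$, $g_{j,i}$ that has a common zero has independent linear parts. This can be arranged by choosing the constant terms of the $g_{j,i}$ one after another, avoiding finitely many values each time.

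**LEMMA 2.** *For lists in general position there is a $\phi$-pair $(P,F)$ whose lateral facets correspond one-to-one to the nonempty cells. If $F$ is made to correspond to $F_0$, then a family of facets has a common point if and only if the corresponding sets do.*

*Proof.* By (3) we may choose admissible functions

$$L_{j,i}=Z_j+s_{j,i}\,g'_{j,i}\quad(i\le l_j),\qquad L_{j,l_j+1}=Z_j,$$

and let the choice run through a sequence along which $g'_{j,i}\to g_{j,i}$, $s_{j,1}\to0$ and $s_{j,i+1}/s_{j,i}\to0$. Let $P\subset P_0$ be defined by $y\ge0$ and all $L_{j,i}\ge0$. Along the sequence,

$$L_{j,i}\to Z_j,\qquad \frac{L_{j,m}-L_{j,i}}{s_{j,m}}\to g_{j,m}\ \ (m<i),\qquad \frac{L_{j,m}-L_{j,i}}{s_{j,i}}\to -g_{j,i}\ \ (m>i). \tag{4}$$

Select any family of the defining inequalities. Suppose that for infinitely many terms of the sequence they are all tight at some point of $P$. By compactness and (4), the corresponding sets have a common point.

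Conversely, suppose the corresponding sets have a common point $\xi$. Form the following system.

- If some $(j,i)$ is selected, take the largest such $i$ and require $Z_j=0$. For $m<i$, require $g_{j,m}=0$ if $(j,m)$ is selected and $g_{j,m}>0$ if it is not. If $i\le l_j$, require $g_{j,i}<0$.
- If no $(j,i)$ is selected, require $Z_j>0$.
- Require $y=0$ if the base is selected and $y>0$ if it is not.

The point $\xi$ satisfies the equations and the weak forms of the inequalities. By general position the equations are independent, and some point near $\xi$ satisfies the whole system. Solvability of such a system persists under small changes of the coefficients. So by (4), for all late terms of the sequence, $P$ has a point at which exactly the selected inequalities are tight.

Take a term that is late enough for every family. Then $P$ is full-dimensional, the nonempty cells yield distinct facets, and the inequalities belonging to empty cells are nowhere tight and may be discarded. The system above has one equation for each selected inequality. Hence at most $d+1$ facets meet, and $P$ is simple.

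It remains to see that every nonempty cell meets $F_0$. For $j=0$ this is clear. For $j\ge1$, increasing $x_j$ by $y$ and replacing $y$ by $0$ carries $\Gamma(j,i)$ into itself. ∎

A set $J=\{j_1<\dots<j_h\}$ of positive integers is a *ballot set* if $j_l\le2l-1$ for all $l$. These are the sets of positions of the up steps in Dyck paths of length $2h$, so there are $C_h$ of them. The next proof uses the parity argument behind Gale's evenness condition, applied to a staircase matrix.

**LEMMA 3.** *There are nonconstant affine functions $T_j(x_{j+1},\dots,x_{2h})$, for $1\le j<2h$, with the following properties.*

(i) *For each ballot set $J$, the equations $x_j=T_j=0$ $(j\in J)$ have a unique solution $x^J\in R^{2h}$, and $x^J_m<0$ for all $m\notin J$.*

(ii) *For $j\le2h-2$, the linear part of $T_j$ has coefficients of both signs.*

*Proof.* Let $M$ be large. For variables $u_1,\dots,u_{2h}$, with $u_{2h+1}=1$, put

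$$A_i=\sum_{i/2<c\le2h+1}M^{ic}u_c\qquad(1\le i<4h).$$

Define $x_j=-A_{2j-1}$ and $T_j=A_{2j}$. The passage from $u$ to $x$ is a triangular affine change of coordinates, so $T_j$ depends only on $x_{j+1},\dots,x_{2h}$.

Consider the minor of the coefficient matrix with rows $i_1<\dots<i_r$ and columns $1,\dots,r$. If $i_c<2c$ for every $c$, its diagonal term is nonzero. By the rearrangement inequality that term has higher degree in $M$ than any other, so the minor is positive.

This applies to the $2h$ rows $2j-1,2j$ $(j\in J)$, which proves that $x^J$ exists and is unique. Now let $m\notin J$, and suppose that $l$ members of $J$ are less than $m$. Then $m\le2l+1$. When row $2m-1$ is inserted, it takes position $2l+1$ and the later rows advance by one position. The enlarged minor is therefore positive too. Moving the new row to the bottom takes it past an even number of rows. Hence the value of $A_{2m-1}$ at $x^J$ is the quotient of the two positive minors, and (i) follows.

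For (ii), observe that $A_{2j}-M^{-j-1}A_{2j+1}$ has no term in $u_{j+1}$, while its coefficient of $u_{j+2}$ is $M^{2j(j+2)}(1-M)<0$. So in $T_j$ the coefficient of $x_{j+1}$ is negative and that of $x_{j+2}$ is positive. ∎

*Proof of Theorem* 1(a). For even $d$, use Lemma 3 as it stands. For odd $d$, apply it to $x_2,\dots,x_d$ with all indices increased by one, put $T_1=x_2$, adjoin $1$ to each ballot set, and put $x^J_1=0$. In both cases we obtain functions $T_1,\dots,T_{d-1}$, a family $\mathcal J$ of $C_h$ subsets of $\{1,\dots,d-1\}$, each of size $k$, and points $\xi^J=(x^J,1)$ at which

$$Z_j=T_j=0\ \ (j\in J),\qquad Z_m>0\ \ (m\notin J,\ m\ge1). \tag{5}$$

The $2k$ equations in (5) are independent. For even $d$ they are independent already on $y=1$. For odd $d$ every $J$ contains $1$ and $2$, and $T_1=Z_2=0$ forces $y=1$, so the solution is unique.

Let $\tau_j$ be the linear part of $T_j$. Replacing $T_j(x)$ by $\delta T_j(x/\delta)$, with $\delta>0$, preserves $\tau_j$ and multiplies the constant terms and the points $x^J$ by $\delta$. We shall fix $\delta$ below.

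*Guards and walls.* Let $1\le j<d$. After a possible change in the sign of $T_j$, the function $\tau_j$ either is a positive multiple of one coordinate or has coefficients of both signs. In either case the space of $(x_{j+1},\dots,x_d)$ has a basis $r_1,\dots,r_{d-j}$ of nonnegative vectors with

$$\tau_j(r_1)>0\ge\tau_j(r_i)\qquad(i\ge2).$$

In the first case take the unit vectors. In the second, let $r_1$ be a unit vector on which $\tau_j>0$, and add to each other unit vector a large multiple of one on which $\tau_j<0$.

Let $w_j$ be a small, strictly positive combination of the $r_i$, with $\tau_j(w_j)>0$ and all coordinates less than $1/4$. The cone $K_j=w_j-\operatorname{pos}\{r_1,\dots,r_{d-j}\}$ is defined by the nonnegativity of $d-j$ affine functions, which we call *walls*. Begin the $j$th list with the *guards*

$$c_{j,d}-x_d,\quad c_{j,d-1}-x_{d-1},\quad\dots,\quad c_{j,j+1}-x_{j+1},$$

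in this order, where $1/4<c_{j,m}<1$, and continue it with the walls. Adjust the $c_{j,m}$ and the $w_j$ slightly to obtain general position. All guards and walls are positive at $x=0$.

Let

$$\Sigma_j=\{(x,0)\in F_0:\ x_j=1,\ (x_{j+1},\dots,x_d)\in K_j\}.$$

On $\Sigma_j$ we have $x_m<1/4$ for $m>j$. This has two consequences.

> On $\Sigma_j$, the guards of the $j$th list and the functions $Z_m$ with $m>j$ are positive. $\qquad(6)$

> For $1\le m<j$, the $m$th list begins with functions that are positive on $\Sigma_j$, followed by the guard $c_{m,j}-x_j$, which is negative there. So $\Sigma_j$ meets at most one cell $\Gamma(m,i)$. $\qquad(7)$

By (6), $\Sigma_j$ is the $(d-1)$-simplex that $Z_0\ge0$ cuts from a simplicial cone. The apex of that cone is $(1,\dots,1,w_j)$. Its edge directions are the $-r_i$ and the negatives of the first $j-1$ unit vectors. Since $Z_0>2$ at the apex, the edges of $\Sigma_j$ issuing from the apex have lengths bounded below independently of $w_j$. As $w_j$ was taken small, $\tau_j$ is negative at the vertex in direction $-r_1$. It is positive at the other $d-1$ vertices.

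Now choose $\delta$ small, and then $\eta>0$ small, so that the following hold. The second statement uses (5), the independence of its equations, and the fact that $Z_0=1$ at $(0,1)$.

> For $|\theta|\le\eta$, the hyperplane $T_j=\theta$ strictly separates one vertex of $\Sigma_j$ from the others, and so crosses exactly $d-1$ edges. $\qquad(8)$

> For $J\in\mathcal J$ and any numbers $\theta_j\in[-\eta,\eta]$, there is a point of $P_0$ at which $Z_j=0$ and $T_j=\theta_j$ for all $j\in J$, and at which all guards and walls are positive. $\qquad(9)$

*Cuts.* Complete the $j$th list with $n_j$ *cuts* $T_j-\theta_{j,1},\dots,T_j-\theta_{j,n_j}$, where

$$-\eta<\theta_{j,1}<\dots<\theta_{j,n_j}<\eta,$$

maintaining general position. The last $n_j+1$ cells of this list will be called its *slices*. They arise by dividing, according to the value of $T_j$, the part of the facet $Z_j=0$ on which the guards and walls of the list are nonnegative. All slices are nonempty by (6) and (8).

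Before the cuts there were at most $d^2+1$ nonempty cells, and each cut adds one. So for any $n>d^2$ we can obtain exactly $n$ nonempty cells, with every $n_j=n/(d-1)+O(1)$. Let $(P,F)$ be the pair given by Lemma 2.

*Counting.* By (9), if $J\in\mathcal J$ and one slice is chosen for each $j\in J$, then the chosen slices have a common point. Hence

$$N(P)\ge C_h\Bigl(\frac n{d-1}\Bigr)^k-O(n^{k-1}). \tag{10}$$

A vertex of $F$ corresponds to $d$ cells with a common point in $F_0$. That point is determined by $y=0$ and the $d$ further equations described in the proof of Lemma 2. Different vertices give different points, because no point of $F_0$ lies in more than $d$ cells. At most $\binom{d^2+1}{d}$ of these points have no cut among their equations.

Suppose that a cut of the $j$th list is among the equations. Then the point lies in $\Sigma_j$, and $Z_j=0$ is another of its equations. By (6), (7) and the parallelism of the cuts in one list, each of the remaining $d-2$ equations comes from a wall of the $j$th list or from some $Z_m$ with $0\le m<j$. These functions define facets of $\Sigma_j$, so the point lies on an edge of $\Sigma_j$. By (8), each cut accounts for at most $d-1$ points. Therefore

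$$v(F)\le(d-1)n+\binom{d^2+1}{d}.$$

Since $k\ge2$, this inequality, (2) and (10) give (a). ∎

*Proof of the remainder of Theorem* 1. Write $\phi_0(a)=\max_{0\le j\le d}a\cdot e_j$, where $e_1,\dots,e_d$ are the unit vectors and $e_0=-e_1-\dots-e_d$. In a $\phi_0$-pair, give the $i$th lateral facet a color $j$ for which $\phi_0(a_i)=a_i\cdot e_j$.

The map $(x,y)\mapsto(x+ye_j,0)$ sends $P$ into $F$ and sends each facet of color $j$ into itself. Thus two intersecting facets of the same color share a vertex of $F$, and there are at most $\binom d2v(F)$ such pairs. By Maclaurin's inequality, at most $\binom{d+1}{k}(n/(d+1))^k$ sets of $k$ lateral facets have distinct colors. Allowing for the sets that include the base, we get

$$N(P)\le\mu_d\frac{n^k}{k!}+\binom d2v(F)\,n^{k-2}+O(n^{k-1}).$$

Divide by $v(F)\ge(n-d)(d-1)+2$ and use (2). This gives (b).

Finally, $\binom{d+1}{k}/C_h$ equals $d+1$ for even $d$ and $2d$ for odd $d$. In the first case $\mu_d/\lambda_d=(d+1)\bigl(\frac{d-1}{d+1}\bigr)^k<d$. In the second, $\mu_d/\lambda_d=2d(1-1/k)^k<d$. The order of $\mu_d$ follows from Stirling's formula. ∎

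Corollary 1 follows from (a) and Klee's inequality $\rho_\phi\le\rho$.

## 2. Equiangular maxima

A Kirkman pair of class $(d+1,n+1)$ can be represented by a pointed cone $\{L_0\ge0,\dots,L_n\ge0\}$ in a vector space $V$ of dimension $d+2$. Here the $L_i$ are linear functionals, and $L_0$ belongs to the base. Since $P$ is simple, small changes in the $L_i$ preserve the combinatorial type.

**LEMMA 4.** *Suppose $d\ge2$ and the kernel $H$ of $L_0$ contains independent vectors $u_0,u_1,u_2$ such that*

$$L_i(u_0)>0\quad\text{and}\quad L_i(u_0)L_i(u_2)=L_i(u_1)^2\qquad(1\le i\le n).$$

*Then the pair is combinatorially equivalent to an equiangular pair.*

*Proof.* Extend the given vectors to a basis $u_0,\dots,u_d$ of $H$, and then to a basis of $V$. For a small $\varepsilon>0$ and each $i\ge1$, increase $L_i(u_2)$ by $\varepsilon\sum_{m=3}^dL_i(u_m)^2/L_i(u_0)$, leaving the values on the other basis vectors alone. The restrictions $L_i|H$ now lie on the boundary of the Lorentz cone

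$$\Lambda=\Bigl\{\ell\in H^*:\ \ell(u_0)\ell(u_2)\ge\ell(u_1)^2+\varepsilon\sum_{m=3}^d\ell(u_m)^2,\ \ \ell(u_0+u_2)\ge0\Bigr\}.$$

They span $H^*$, so their sum is interior to $\Lambda$. Hence there are coordinates $(x,w)\in R^d\times R$ on $H$ in which $\Lambda=\{cw-a\cdot x:|a|\le c\}$ and the sum is a multiple of $w$.

Extend $x$ and $w$ linearly to $V$, and put $z=L_0$. After positive rescaling,

$$L_i=w-a_i\cdot x+\beta_iz,\qquad |a_i|=1,$$

and $\sum\alpha_ia_i=0$ for some positive numbers $\alpha_i$ with sum $1$.

Replace $L_0$ by $z-w/B$, where $B$ is large enough that the type is unchanged and $B+\sum\alpha_i\beta_i>0$. The identity

$$\sum\alpha_iL_i+B(z-w/B)=\Bigl(B+\sum\alpha_i\beta_i\Bigr)z$$

shows that $z>0$ on the new cone, except at the origin. With $y=B-w$, its section by $z=1$ is given by $a_i\cdot x+y\le B+\beta_i$ and $y\ge0$. That pair is equiangular. ∎

*Proof of Theorem* 2. Let $V$ be the space of real polynomials $g(s)$ of degree at most $d+1$, and let $L_i(g)=g(i)$ for $1\le i\le n$. The inequalities $L_i\ge0$ define the cone over a simple polytope $Q$ dual to a cyclic polytope. Its $\gamma(d+1,n)$ vertices correspond to the rays of polynomials in the cone that have $d+1$ zeros among $1,\dots,n$. By Lemma 4, a Kirkman pair obtained by adjoining an inequality $L_0\ge0$ has an equiangular realization under the following condition.

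> There is a polynomial $f$ of degree at most $d-1$, positive at $1,\dots,n$, such that $L_0(f)=L_0(sf)=L_0(s^2f)=0$. $\qquad(11)$

For the second pair of the theorem take $L_0(g)=g(0)$ and $f(s)=s$. Then $P$ is dual to the cyclic $(d+1)$-polytope with $n+1$ vertices. Division by $s$ shows that $F$ is dual to the cyclic $d$-polytope with $n$ vertices. This is a Kirkman pair with the required numbers. (This case is close to the known fact that cyclic polytopes can be inscribed in a sphere; see [6].)

For the first pair we use the combinatorial type that Klee constructed in dual form [9, section 2], and choose the cutting hyperplane so that (11) holds. For a small $\varepsilon>0$ put

$$t_j=j+(-1)^{d-j}\varepsilon\quad(1\le j<d),\qquad L_0(g)=\sum_{j=1}^{d-1}g(t_j),$$

$$f_0(s)=\prod_{j=1}^{d-1}(s-j),\qquad f(s)=\prod_{j=1}^{d-1}(s-t_j).$$

Counting negative factors shows that $f_0(t_j)<0$ and $f(j)>0$ for $1\le j<d$. Also $f$ is positive at $d,\dots,n$. Thus (11) holds.

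If a vertex polynomial of $Q$ is positive at one of $1,\dots,d-1$, then $L_0$ is positive on it for small $\varepsilon$. The remaining vertex polynomials are divisible by $f_0$. Up to positive factors they are

$$f_0(s)(s-d)(n-s)\qquad\text{and}\qquad f_0(s)(s-i)(s-i-1)\quad(d\le i<n).$$

Since every $t_j<d$, the functional $L_0$ is positive on the first and negative on the other $n-d$. So $L_0\ge0$ cuts off exactly $n-d$ vertices of $Q$. They form an induced path that consists of all but one vertex of a 2-face. The cutting hyperplane contains no vertex, so the remaining polytope $P$ is simple.

Every facet of $Q$ contains a vertex of the path. Having dimension at least 2, it also contains a vertex off the path. Hence the new facet $F$ meets all the others. Finally, $v(P\sim F)=\gamma(d+1,n)-(n-d)$, and counting the edges that leave the path gives

$$v(F)=(n-d)(d+1)-2(n-d-1)=(n-d)(d-1)+2.\qquad∎$$

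For the Euclidean rule, a point $(x,y)$ with $y>0$ belongs to $P$ exactly when $F$ contains the ball with center $x$ and radius $y$. The tight inequalities correspond to the facets that the ball touches. Under the hypotheses of Corollary 2, $P$ is therefore simple, and the balls in question correspond to the vertices of $P\sim F$. The upper bound in that corollary is Klee's, and Theorem 2 shows that it is attained.

## 3. Types that are not equiangular

A polytope is *stacked* if it is built from a simplex by repeatedly adding a vertex beyond exactly one facet. Its *dual tree* records how the simplices so formed are glued together. We use the following theorem of Gonska and Ziegler [6, Theorem 1].

> A stacked polytope has a realization with all vertices on a sphere if and only if every node of its dual tree has degree at most 3. $\qquad(12)$

We need only the case of a $d$-simplex stacked on four of its facets. For $d=3$ that case is due to Steinitz.

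**LEMMA 5.** *For $d\ge3$ there is a Kirkman pair $(P,F)$ of class $(d+1,d+6)$ such that every two facets of $P$ intersect, and $F$ is a $d$-simplex from which four vertices have been cut off by disjoint truncations.*

*Proof.* Let $\Delta=\{x\in R^{d+1}:x\ge0,\ \sum x_m=1\}$. For $1\le i\le4$ put

$$r_i(x)=-\varepsilon x_i+\varepsilon x_{i+1}+2x_{i+2}+x_{i+3}+\sum_{m=5}^{d+1}x_m,$$

where the first four subscripts are read modulo 4. Let

$$P=\{(x,y):x\in\Delta,\ 0\le y\le r_i(x)\text{ for }1\le i\le4\}.$$

For $0<\varepsilon<1/2$, the function $r_i$ is negative at the $i$th vertex of $\Delta$ and positive at the others. All coefficients of $2r_i+r_{i+1}$ and of $r_i+r_{i+2}$ are positive, so the four sets $\Delta\cap\{r_i\le0\}$ are disjoint. Thus the facet $F$ in $y=0$ has the stated form.

The only pairs of lateral facets that fail to meet in $F$ are $\{x_i=0,\ r_i=y\}$ and $\{r_i=y,\ r_j=y\}$. For $\varepsilon=0$, omitting the sum common to all the $r_i$, we have these values.

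| $(x_1,x_2,x_3,x_4)$ | $(r_1,r_2,r_3,r_4)$ |
|---|---|
| $(0,7,1,3)$ | $(5,6,7,15)$ |
| $(1,2,1,1)$ | $(3,3,4,5)$ |
| $(1,2,1,2)$ | $(4,5,4,5)$ |

Set any further coordinates equal to 1, normalize to obtain a point of $\Delta$, and put $y=\min r_i$. By cyclic symmetry, each pair in question then has a point at which its two independent equations hold and all other inequalities are strict. Such points persist for small $\varepsilon>0$. They also persist, as does the type of $F$, under a further small perturbation of the lateral facets that makes $P$ simple. ∎

*Proof of Theorem* 3. Take $(P,F)$ from Lemma 5, and form $(P',F')$ by slightly truncating $P$ at every vertex of $F$. Call the added facets *new*, and call the $d+5$ original lateral facets *old*. The facet $F'$ is a base of $P'$. It is the only base, because the new facets are mutually disjoint and each old facet misses some new one. So it suffices to show that neither $(P,F)$ nor $(P',F')$ is combinatorially equivalent to an equiangular pair.

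Suppose that one of them is realized by a polytope $Q$ with inequalities $a_i\cdot x+y\le b_i$ and $y\ge0$, where $|a_i|=1$. After moving the $a_i$ slightly on the sphere, we may assume that any $d+1$ of them are affinely independent. The vectors of the old facets are then the vertices of a simplicial $d$-polytope $A$ inscribed in the sphere.

Consider old facets $i$ and $j$ that do not meet in $F$. By Lemma 5 they intersect in a nonempty face of $Q$. That face meets neither the base nor any new facet. Suppose $[a_i,a_j]$ were an edge of $A$. Then there would be $u\ne0$ and $c$ with

$$a_i\cdot u=a_j\cdot u=c\ge a_m\cdot u\quad\text{for all old } m.$$

Move from a point of the face in the direction $(u,-c)$. Inequalities $i$ and $j$ remain tight, and all old inequalities remain satisfied. Since $Q$ is bounded, the motion must reach the base or a new facet while still in the face. This is a contradiction, so $[a_i,a_j]$ is not an edge.

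Each of the four truncation facets of $F$ meets only $d$ other facets of $F$. The corresponding vertex of $A$ therefore has exactly those $d$ neighbors, and these four vertices are mutually nonadjacent. Deleting a vertex of degree $d$ from a simplicial $d$-polytope other than a simplex undoes a stacking. So $A$ is the simplex on its other $d+1$ vertices, stacked on four different facets. Its dual tree has a node of degree 4, contrary to (12). ∎

The restriction on the dimension is necessary, for Grünbaum observed that every Kirkman 3-polytope has an equiangular realization [9, section 4].

## 4. Lifting rules and vertex enumeration

Klee used $v(P\sim F)/v(F)$ to compare Mattheiss's method with pivoting directly on $F$. Theorem 2 shows that the Euclidean rule gives no improvement in the worst case of that ratio. For $d=3$ the ratio can be $(n-3)/4$, so the conjectured inequality already fails with seven constraints. Theorem 1 shows that a different rule can lower the leading constant, but that none lowers the exponent of $n$.

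It is essential here that each coefficient of $y$ be computed from its own row by one fixed function. When the coefficients may be chosen jointly and may vanish, a wedge over a facet of $F$ gives $v(P\sim F)<v(F)$, as noted in [9]. Our constructions also give no bound on the sizes of the coefficients, and they say nothing about the expected behavior studied in [11].

The best leading constant is not determined exactly. By Theorem 1,

$$\lambda_d\le\inf_\phi\ \limsup_{n\to\infty}\frac{\rho_\phi(d,n)}{\rho(d,n)}\le\mu_d\qquad(d\ge3),$$

and for $d=3$ the two bounds are $1/2$ and $3/4$. *What is the value of this infimum?*
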